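# Tight Bounds on the Number of FISTA Price Rounds in Real-Time Power Balancing with Distributed Storage

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the power balancing scheme of Sun, Dong, and Liang, an aggregator adjusts one price by FISTA until the responses match the energy imbalance within a tolerance $\epsilon$. We determine the order of the number of rounds this takes. Let $Q=R/(\mu\epsilon)$, where $R$ bounds the initial error of the multiplier and $\mu$ is the step size. Under the scheme's convexity assumptions, and with $\mu$ a fixed fraction of its largest admissible step, the worst case is $\Theta(Q^{2/3})$ rounds. The upper bound was known. We prove the lower bound for every fleet size $N\ge2$, on most instances of an explicit family. More generally, with momentum $(k-1)/(k+\alpha-1)$ and fixed $\alpha\ge3$, we prove that the worst case is $\Theta(Q^{(\alpha+3)/(2\alpha+3)})$. This also gives the exact worst-case order of the smallest queried gradient of these methods on smooth convex functions of one variable. In unrestricted dimension, the exponent remains $2/3$ for every $\alpha\ge3$. The lower bounds concern these iterations and this stopping rule, not all possible protocols.

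## I. INTRODUCTION

An aggregator can clear a power imbalance with distributed storage (DS) units that it does not directly control. It announces a price, collects the amounts that the units will charge at that price, and revises the price until the amounts add up. Every revision costs a round of communication, and all rounds must fit into one short time slot.

Sun, Dong, and Liang [1] revise the price by the accelerated method FISTA [2], [3]. Their Theorem 1 bounds the error in the dual objective by $O(1/k^2)$ after $k$ rounds. Their algorithm, however, stops on a different quantity: the energy mismatch, which is the derivative of the dual function.

For general smooth convex functions, the smallest of the first $k$ gradients of FISTA is $O(k^{-3/2})$ [4]. This rate is sharp when the dimension is unrestricted [5]. But the dual problem in [1] has only one variable. On a line, the usual hard example keeps the iterates on one side of the solution and gives a lower bound of only $k^{-2}$. A stronger example must make the price jump over the clearing interval many times without ever landing in it.

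In this paper, we show that this happens, and we find how long it can last. Let $Q$ be the normalized initial error, and let $\alpha\ge3$ be the fixed friction parameter of the momentum schedule. The algorithm of [1] has $\alpha=3$. Under the convexity and step size conditions of [1], we prove the following.

- The negotiation ends within $O(Q^{\chi})$ rounds, where $\chi=(\alpha+3)/(2\alpha+3)$.
- If the step is a fixed fraction of the largest admissible one, two groups of lossless units with quadratic degradation costs can force $\Omega(Q^{\chi})$ rounds. In particular, the exponent $2/3$ for the algorithm of [1] cannot be improved.
- The gain from taking $\alpha>3$ disappears in unrestricted dimension, where the exponent is $2/3$ for every $\alpha\ge3$.

Both scalar bounds rest on one estimate for the energy of the oscillating price. For the upper bound, each unsuccessful round uses up a fixed amount of this energy. For the lower bound, the iteration contracts area in the position-velocity plane at an exactly known rate, so only a small set of initial states can reach the clearing interval early.

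Section II reviews earlier work, and Section III states the problem. Sections IV and V give the two bounds. Section VI treats general convex functions, and Section VII concludes. The longer proofs are in the appendices.

**Notation:** We write $[x]_a^b=\min\{\max\{x,a\},b\}$. The positive constants $c$ and $C$ may change from line to line. They and all implied constants depend only on $\alpha$ and, in the lower bound, on the step ratio $\kappa$. Table I lists the main symbols.

TABLE I. MAIN SYMBOLS

| Symbol | Meaning |
|---|---|
| $g,\ \epsilon$ | energy imbalance and tolerance |
| $\mu,\ \rho$ | step size and Lipschitz bound |
| $\theta_k,\ \alpha$ | momentum coefficient and friction parameter |
| $R,\ Q$ | initial error bound and its normalized value |
| $T$ | number of rounds |
| $\omega,\ \chi$ | $2\alpha/3$ and $(\alpha+3)/(2\alpha+3)$ |
| $u_k,\ y_k,\ v_k,\ m_k$ | normalized iterate, query, velocity, and gradient |

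## II. RELATED WORKS

### A. Gradient Norms of Accelerated Methods

The $k^{-3/2}$ rate was observed numerically by Taylor, Hendrickx, and Glineur [6] and proved by Kim and Fessler [4]. Shi *et al.* [7] derived related bounds from differential equations. The closest work to ours is that of Du [5], who shows that the dimension-free bound of [4] is sharp. We know of no earlier lower bound of that order in one dimension, and no earlier determination of the scalar exponent for $\alpha>3$. We determine orders only, not sharp constants.

Vernimmen and Glineur [8] use one-dimensional Huber functions to bound the gradient at the last iterate from below. A lower bound on a stopping time requires all earlier gradients to be large as well.

Other methods can be faster. Two-phase accelerated schemes reach the rate $k^{-2}$ [9], [10], and bisection clears a scalar price in $O(\log Q)$ rounds. Our subject is the standard accelerated iteration used in [1].

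### B. Energy Decay

Su, Boyd, and Candès [11] obtained the decay exponent $2\alpha/3$ for strongly convex functions in continuous time. Apidopoulos, Aujol, and Dossal [12] studied its optimality on $|x|$. Aujol, Dossal, and Rondepierre [13] obtained it for FISTA under quadratic growth.

From these works we take the idea of adding a position-velocity product to the energy. We assume no growth condition. Instead, we derive one from the fact that the negotiation has not yet stopped. The area argument is a discrete form of Liouville's classical volume formula.

## III. SYSTEM MODEL AND PROBLEM STATEMENT

### A. Aggregator-DS System

Consider one slot of the model in [1], with energy surplus $g>0$. Unit $i$ charges $x_i$, and an external source absorbs $q$. The slot's problem is

$$\min\ \sum_{i=1}^N\big[J_iD_i(x_i)+b_ix_i\big]+VC_s(q)\quad\text{s.t.}\quad\sum_{i=1}^Nx_i+q=g,\tag{1}$$

with $0\le x_i\le r_i$ and $0\le q\le g$. Here $D_i$ is a degradation cost, $C_s$ is the external cost, and $V>0$ is a weight limited by the storage capacities. The virtual queue $J_i$ is at least the *cost cushion* $a_i>0$. The coefficient $b_i$ is determined by the unit's energy state and the market price. The assumptions of [1] are as follows.

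**C1:** Each $D_i$ is increasing and twice continuously differentiable, with $D_i''\ge d_i>0$.

**C2:** $C_s$ is increasing and twice continuously differentiable, with $C_s''\ge c_l>0$.

A multiplier $\lambda$ corresponds to the service price $\lambda/V$. Unit $i$ responds with the minimizer $x_i(\lambda)$ of $J_iD_i(x)+(b_i-\lambda)x$ on $[0,r_i]$. The aggregator takes the minimizer $q(\lambda)$ of $VC_s(q)-\lambda q$ on $[0,g]$. The concave dual function $G$ has a maximizer $\lambda^*$, and its derivative is the mismatch

$$G'(\lambda)=g-\sum_ix_i(\lambda)-q(\lambda).$$

By [1, Lemma 2], $G'$ is Lipschitz with constant

$$\rho=(N+1)\max\Big\{\frac1{a_1d_1},\dots,\frac1{a_Nd_N},\frac1{Vc_l}\Big\}.\tag{2}$$

### B. Problem Statement

Fix a step size $\mu\in(0,1/\rho]$. Starting from $\gamma^1=\lambda^0$, the aggregator announces $\gamma^k$ in round $k$ and computes

$$\lambda^k=\gamma^k+\mu G'(\gamma^k),\qquad\gamma^{k+1}=\lambda^k+\theta_k(\lambda^k-\lambda^{k-1}),\qquad\theta_k=\frac{\nu_k-1}{\nu_{k+1}}.\tag{3}$$

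We consider two schedules. The first is that of [1, Algorithm 1], for which we set $\alpha=3$:

$$\nu_1=1,\qquad\nu_{k+1}=\tfrac12\Big(1+\sqrt{1+4\nu_k^2}\Big).\tag{4}$$

The second, from [11] and [14], has a fixed parameter $\alpha\ge3$:

$$\nu_k=\frac{k+\alpha-2}{\alpha-1},\qquad\text{so that}\qquad\theta_k=\frac{k-1}{k+\alpha-1}.\tag{5}$$

All results below apply to both schedules. Given $|\lambda^0-\lambda^*|\le R$, we seek the worst-case dependence of

$$T=\min\{k\ge1:|G'(\gamma^k)|<\epsilon\}\qquad\text{on}\qquad Q=\frac R{\mu\epsilon}.$$

We assume $Q\ge1$ and put

$$\omega=\frac{2\alpha}3,\qquad\chi=\frac{1+\omega/2}{1+\omega}=\frac{\alpha+3}{2\alpha+3}.$$

## IV. UPPER BOUND ON THE NUMBER OF ROUNDS

### A. Normalized Iteration

Define $f(y)=[G(\lambda^*)-G(\lambda^*+\mu\epsilon y)]/(\mu\epsilon^2)$. This function is convex, has a 1-Lipschitz derivative, and has minimum $f(0)=0$. This section uses no other property of $f$.

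Let $u_k=(\lambda^k-\lambda^*)/(\mu\epsilon)$, $y_k=(\gamma^k-\lambda^*)/(\mu\epsilon)$, and $v_k=u_k-u_{k-1}$. Then $y_1=u_0$, $|u_0|\le Q$, and (3) becomes

$$m_k=f'(y_k),\qquad u_k=y_k-m_k,\qquad y_{k+1}=u_k+\theta_kv_k.\tag{6}$$

Now $T$ is the first $k$ with $|m_k|<1$. For the analysis, we let (6) continue after $T$.

Put $P_{j,k}=\prod_{i=j}^{k-1}\theta_i$, with $P_{k,k}=1$. Then

$$v_{k+1}=\theta_kv_k-m_{k+1},\qquad v_k=-\sum_{j=1}^kP_{j,k}m_j.\tag{7}$$

Under a constant unit gradient, the speed is $w_k=\sum_{j=1}^kP_{j,k}$ and the distance traveled is $\Lambda_k=\sum_{j=1}^kw_j$.

*Lemma 1:* Both schedules satisfy the following.

1. $\nu_k\ge\max\{1,k/(\alpha-1)\}$ and $\nu_{k+1}(\nu_{k+1}-1)\le\nu_k^2$. Also, $\theta_1=0$ and $0<\theta_k<1$ for $k\ge2$.
2. $\theta_k=1-\alpha/k+O(k^{-3/2})$ and $\theta_{k+1}-\theta_k=O(k^{-2})$.
3. $P_{j,k}=(j/k)^\alpha\exp(O(j^{-1/2}))$ for $2\le j\le k$.
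4. $w_k\sim k/(\alpha+1)$ and $\Lambda_k\sim k^2/(2(\alpha+1))$.

*Proof:* See Appendix A. ■

### B. Energy Estimates

For $k\ge1$, define

$$F_k=f(y_k)-\tfrac12m_k^2,\qquad E_k=F_k+\tfrac12v_k^2,\qquad z_k=u_{k-1}+\nu_kv_k,$$

and let $z_0=u_0$. We call $E_k$ the energy. The next lemma collects standard estimates, in the form of those in [2], [4], and [15].

*Lemma 2:* For all $j,k\ge1$, we have $z_k=z_{k-1}-\nu_km_k$ and

$$F_k\ge F_j+m_j(u_k-u_j),\qquad0\le F_k\le m_ku_k,\tag{8}$$

$$2\nu_k^2F_k+z_k^2+\sum_{i=1}^k\nu_i^2m_i^2\le Q^2,\tag{9}$$

$$|z_k|,\,|u_k|,\,|y_k|\le Q,\qquad|v_k|\le CQ/k,\qquad E_k\le CQ^2/k^2.\tag{10}$$

*Proof:* See Appendix B. ■

Inequality (9) gives the known bound $T=O(Q^{2/3})$. To go further when $\alpha>3$, we also track $W_k=u_{k-1}v_k$.

*Lemma 3:* For $k\ge1$,

$$E_{k+1}\le E_k-\tfrac12(1-\theta_k^2)v_k^2-\tfrac12m_{k+1}^2,\tag{11}$$

$$W_{k+1}\le\theta_kW_k+\tfrac32v_k^2-E_{k+1}.\tag{12}$$

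*Proof:* See Appendix B. ■

The following estimate uses the fact that the price is a scalar. If the iterates will later jump over the clearing interval, that interval must be short. This bounds the current position by the current energy.

*Lemma 4:* For $1\le k\le T$,

$$E_k\le CQ\big(\sqrt Q/k\big)^{\omega}.\tag{13}$$

*Proof:* See Appendix C. ■

### C. Termination

*Theorem 1:* Let C1 and C2 hold, $\mu\le1/\rho$, and $Q\ge1$. With schedule (4) or (5), $T\le CQ^\chi$. The same bound holds for (6) on any convex $f:\mathbb R\to\mathbb R$ with a 1-Lipschitz derivative, started within distance $Q$ of a minimizer.

*Proof:* Let $K=\lfloor T/2\rfloor$. We may assume $K\ge2$. Sum (11) over $K\le k\le T-2$, where $|m_{k+1}|\ge1$. With Lemma 4, this gives

$$\frac K4\le\frac{T-1-K}2\le E_K\le CQ^{1+\omega/2}K^{-\omega}.$$

Hence $K\le CQ^\chi$. ■

For example, replacing (4) by (5) with $\alpha=6$ lowers the exponent from $2/3$ to $3/5$. The messages are unchanged. The $O(1/k^2)$ bound on the dual error also remains valid, because $f(u_k)\le F_k\le Q^2/(2\nu_k^2)$.

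## V. MATCHING LOWER BOUND

### A. A Family of Fleets

Fix $N\ge2$, $\kappa\ge1$, positive numbers $a,g,R$, and $V\ge\max\{a,R\}$. Take lossless units with $D_i(x)=x^2/2$ and $J_i=a_i=a$. Let $C_s(q)=q+q^2/2$. Then (2) gives $\rho=(N+1)/a$. We use the step $\mu=1/(\kappa\rho)$ and write $\hat Q=R/(\mu g)$.

Divide the units into two groups.

- The first has $n_1=\lceil N/2\rceil$ units, with $r_i=2g/n_1$ and $b_i=-ag/n_1$.
- The second has $n_2=\lfloor N/2\rfloor$ units, with $r_i=\sigma g/n_2$ and $b_i=\ell R$.

Draw the remaining parameters independently and uniformly:

$$\lambda^0\in[3R/4,R],\qquad\sigma\in[1/8,1/4],\qquad\ell\in[1/2,5/8].\tag{14}$$

The responses are $x_i(\lambda)=[(\lambda-b_i)/a]_0^{r_i}$, and $q(\lambda)=0$ for $\lambda\le V$. It follows that $\lambda^*=0$.

These data can occur in the first slot of the main algorithm of [1], which initializes $J_i=a_i$. Let $s_i\in[s_{i,\min},s_{i,\max}]$ be the initial energy state, and let $c_{\max}\ge1$ be the largest marginal external cost. For lossless units and a constant market price, [1, (15)] gives

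$$b_i=s_i-s_{i,\min}-r_i-Vc_{\max}.$$

The condition on $V$ in [1, (16)] becomes $s_{i,\max}-s_{i,\min}\ge2r_i+2Vc_{\max}$. With such capacities, every $b_i\in[-V,V]$ comes from an admissible energy state. Our values lie in this interval whenever $\hat Q\ge3\kappa$.

### B. Most Instances Are Slow

*Theorem 2:* Use schedule (4) or (5) on the family above, with any tolerance $\epsilon\le g$. There are constants $C$ and $Q_0$, depending only on $\alpha$ and $\kappa$, such that for all $\hat Q\ge Q_0$ and $\tau>0$,

$$\Pr\big(T\le\tau\hat Q^{\chi}\big)\le C\big(\tau^{1+\omega}+\hat Q^{-1/2}\big).\tag{15}$$

*Proof:* See Appendix D. ■

For a small fixed $\tau$ and large $\hat Q$, at least 99% of the instances therefore need more than $\tau\hat Q^\chi$ rounds. If $\epsilon$ is any fixed fraction of $g$, this matches Theorem 1 up to a constant factor.

*Corollary 1:* Fix $\alpha\ge3$ and $\kappa\ge1$, and let $\mu=1/(\kappa\rho)$. Among instances satisfying C1 and C2 with given $N\ge2$, $\rho$, $R$, and $\epsilon$, the largest number of rounds is $\Theta(Q^\chi)$ as $Q\to\infty$, uniformly in $N$. For the algorithm of [1], it is $\Theta(Q^{2/3})$.

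*Proof:* Theorem 1 is the upper bound. For the lower bound, take $a=(N+1)/\rho$ and $g=\epsilon$ in Theorem 2. For a small fixed $\tau$ and large $Q$, the right side of (15) is less than one. ■

### C. Effect of the Cost Cushion

The cushion was introduced in [1] to trade system cost against convergence speed. We can now quantify the second part of that trade-off.

Consider instances with $a_i=a\le V$, $d_i=c_l=1$, and $\mu=1/\rho$. Suppose the initial service price is within one price unit of the clearing price, so that $R=V$. Then $Q=(N+1)V/(a\epsilon)$. By Theorems 1 and 2, for large $Q$ the worst-case number of rounds under (4) is

$$\Theta\Big(\big(NV/(a\epsilon)\big)^{2/3}\Big).$$

Thus, with $N$, $a$, and $\epsilon$ fixed, the $O(1/V)$ cost guarantee of [1] comes with $\Theta(V^{2/3})$ rounds in a worst-case slot.

## VI. EXTENSION TO SMOOTH CONVEX FUNCTIONS

Let $\Gamma_K$ be the supremum of $\min_{k\le K}|f'(y_k)|$ under (6). The supremum is over convex $f:\mathbb R\to\mathbb R$ with a 1-Lipschitz derivative and starting points within distance one of a minimizer.

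*Corollary 2:* For schedule (4) or (5),

$$\Gamma_K=\Theta\big(K^{-(2\alpha+3)/(\alpha+3)}\big).$$

*Proof:* Suppose the minimum is $\epsilon>0$. Then $\epsilon\le|f'(y_1)|\le1$. The rescaled function $f(\epsilon y)/\epsilon^2$ gives a run with $Q=1/\epsilon$ and $T>K$. Theorem 1 yields $\epsilon\le CK^{-1/\chi}$.

Conversely, Theorem 2 supplies a normalized instance $f$ with $T>K$ and $Q\le CK^{1/\chi}$. The function $f(Qy)/Q^2$ then shows that $\Gamma_K\ge1/Q$. ■

For $\alpha>3$, this rate is strictly better than the dimension-free one.

*Theorem 3:* For schedule (4) or (5) and every $K\ge1$, there is a convex function on $\mathbb R^{K+1}$ with a 1-Lipschitz gradient, and a starting point within $CK^{3/2}$ of a minimizer, for which (6) has $\|m_k\|\ge1$ for all $k\le K$.

*Proof:* See Appendix E. ■

The proof of (9) remains valid with inner products in place of products. The worst case in unrestricted dimension is therefore $\Theta(Q^{2/3})$ for every $\alpha\ge3$. For schedule (4), this conclusion is already contained in [4] and [5].

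## VII. CONCLUSION AND FUTURE WORK

With the step fixed at any fraction of its largest admissible value, the price negotiation of [1] takes $\Theta(Q^{2/3})$ rounds in the worst case. No sharper analysis can lower that exponent, even though the dual problem is scalar. Increasing the friction lowers it to exactly $(\alpha+3)/(2\alpha+3)$, which approaches $1/2$ without reaching it.

We have not determined the leading constants, or the exponent for $\alpha>3$ with a fixed number of prices greater than one. Our bounds also concern a single slot. The long-run average number of rounds under a given imbalance process remains open.

## APPENDIX A: PROOF OF LEMMA 1

For (5), we have $\nu_{k+1}-\nu_k=1/(\alpha-1)\le1/2$. Hence $\nu_k^2\ge(\nu_{k+1}-\frac12)^2\ge\nu_{k+1}(\nu_{k+1}-1)$. The rest of parts 1 and 2 follows directly from the formulas.

For (4), we have $\nu_{k+1}(\nu_{k+1}-1)=\nu_k^2$ and

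$$\tfrac12\le\nu_{k+1}-\nu_k\le\tfrac12+\tfrac1{8\nu_k}.$$

This proves part 1 and gives $\nu_k=k/2+O(\log(k+1))$. Part 2 then follows from

$$1-\theta_k=\frac{1+\nu_{k+1}-\nu_k}{\nu_{k+1}}=\frac3{2\nu_{k+1}}+O(k^{-2}).$$

For either schedule, part 2 gives $\ln\theta_i=\alpha\ln\frac i{i+1}+O(i^{-3/2})$ for $i\ge2$. Summing proves part 3. Finally, for $k\ge2$,

$$w_k=\sum_{j=2}^k(j/k)^\alpha\big(1+O(j^{-1/2})\big)=\frac k{\alpha+1}+O(\sqrt k),$$

which gives part 4.

## APPENDIX B: PROOFS OF LEMMAS 2 AND 3

A convex function with a 1-Lipschitz derivative satisfies [16, Theorem 2.1.5]

$$f(y)\ge f(\tilde y)+f'(\tilde y)(y-\tilde y)+\tfrac12\big(f'(y)-f'(\tilde y)\big)^2.$$

Substituting $y=u_k+m_k$ and $\tilde y=u_j+m_j$ gives the first part of (8). Replacing either point by the minimizer $0$ gives the second part.

We have $z_1=u_1=z_0-m_1$. For $k\ge2$, (7) gives

$$z_k=u_{k-1}+(\nu_{k-1}-1)v_{k-1}-\nu_km_k=z_{k-1}-\nu_km_k.$$

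Set $\nu_0=F_0=0$. Since $z_k=u_k+(\nu_k-1)v_k$ and $\nu_1=1$, (8) implies

$$m_kz_k\ge\nu_kF_k-(\nu_k-1)F_{k-1},\qquad k\ge1.$$

Expand $z_{k-1}^2=(z_k+\nu_km_k)^2$ and use part 1 of Lemma 1 to obtain

$$2\nu_k^2F_k+z_k^2+\nu_k^2m_k^2\le2\nu_{k-1}^2F_{k-1}+z_{k-1}^2.$$

Summing proves (9), so $|z_k|\le Q$. The identities

$$u_k=u_{k-1}+\frac{z_k-u_{k-1}}{\nu_k},\qquad y_{k+1}=u_k+\frac{z_k-u_k}{\nu_{k+1}}$$

are convex combinations. They give $|u_k|,|y_k|\le Q$ and $|v_k|\le2Q/\nu_k$. Together with (9), this proves (10).

For Lemma 3, (8) gives $F_{k+1}\le F_k+m_{k+1}v_{k+1}$. Therefore

$$E_{k+1}\le F_k+\tfrac12(v_{k+1}+m_{k+1})^2-\tfrac12m_{k+1}^2=F_k+\tfrac12\theta_k^2v_k^2-\tfrac12m_{k+1}^2,$$

which is (11). Next, use (7), (8), and $u_{k+1}=u_{k-1}+v_k+v_{k+1}$:

$$\begin{aligned}W_{k+1}&=u_{k+1}(\theta_kv_k-m_{k+1})-v_{k+1}^2\\&\le\theta_kW_k+\theta_kv_k^2+\theta_kv_kv_{k+1}-F_{k+1}-v_{k+1}^2.\end{aligned}$$

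Since $\theta_k\le1$ and $\theta_kv_kv_{k+1}\le\frac12(v_k^2+v_{k+1}^2)$, this gives (12).

## APPENDIX C: PROOF OF LEMMA 4

By (9), $T$ is finite. Put $K=\lfloor T/2\rfloor$ and $k_0=\lceil C_0\sqrt Q\rceil$, where $C_0$ is a sufficiently large constant depending only on $\alpha$. Since $\omega\ge2$, (10) implies (13) for all $k\le2k_0+1$. We may therefore assume $K>k_0$.

*Step 1: A later sign change.* Suppose $m_K,\dots,m_{T-1}$ all have the same sign. Each has magnitude at least one, so

$$2Q\ge|z_{K-1}-z_{T-1}|\ge\sum_{i=K}^{T-1}\nu_i\ge\frac{K^2}{\alpha-1}.$$

This is impossible for large $C_0$. Hence $m_j$ and $m_{j+1}$ have opposite signs for some $j\in[K,T-2]$.

*Step 2: Position is bounded by energy.* Fix $1\le k\le K$. By (8), the point $0$ lies between $u_j$ and $u_{j+1}$. The energy is nonincreasing by (11), so

$$|u_j|,\ |u_{j+1}|\le|v_{j+1}|\le\sqrt{2E_k}.$$

Choose $i\in\{j,j+1\}$ with $m_iu_k\ge0$. Then (8) gives $F_k\ge|m_i|(|u_k|-|u_i|)$. As $|m_i|\ge1$, we get $|u_k|\le E_k+\sqrt{2E_k}$.

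Also, (11) gives $E_k\ge E_j\ge\frac12m_{j+1}^2\ge\frac12$. Consequently,

$$|u_{k-1}|\le|u_k|+|v_k|\le E_k+2\sqrt{2E_k}\le5E_k.$$

With (10), this yields

$$|W_k|\le C(Q/k)E_k,\qquad1\le k\le K,\tag{16}$$

where $C$ does not depend on $C_0$.

*Step 3: Decay.* Let $c_k=(1-\theta_k^2)/3$. By Lemma 1,

$$c_k=\omega/k+O(k^{-3/2}),\qquad c_k\theta_k-c_{k-1}=O(k^{-2}).$$

Define $H_k=E_k+c_{k-1}W_k$. Add $c_k$ times (12) to (11). The terms in $v_k^2$ cancel, leaving

$$H_{k+1}+c_kE_{k+1}\le H_k+(c_k\theta_k-c_{k-1})W_k.\tag{17}$$

For $k_0\le k\le K$ and large $C_0$, (16) gives

$$|H_k-E_k|\le CQk^{-2}E_k\le E_k/2.$$

In particular, $H_k>0$. Substituting this estimate and (16) into (17), we find for $k_0\le k<K$ that

$$\Big(1+\frac\omega k-\delta_k\Big)H_{k+1}\le(1+\delta_k)H_k,\qquad\delta_k=C\big(k^{-3/2}+Qk^{-3}\big).$$

For large $C_0$, we have $\delta_k\le1/2$ and $\sum_{k\ge k_0}\delta_k\le C$. Taking logarithms and summing gives $H_k\le CH_{k_0}(k_0/k)^\omega$. Since $H_{k_0}\le CQ$ by (10), this proves (13) for $k\le K$.

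For $K<k\le T$, use $E_k\le E_K$ and $T\le3K$.

## APPENDIX D: PROOF OF THEOREM 2

The iterates (3) do not depend on the tolerance, and a smaller tolerance can only delay stopping. We may therefore take $\epsilon=g$, so that $\hat Q=Q$. Throughout, $Q$ is sufficiently large in terms of $\alpha$ and $\kappa$.

By (10), all queries lie in $[-Q,Q]$. On this interval, the responses in Section V-A give

$$f'(y)=[y/h]_{-1}^{1}+[(y-L)/h']_0^{\sigma},$$

where

$$L=\ell Q,\qquad h=\frac{\kappa(N+1)}{n_1}\in[2,3\kappa],\qquad h'=\frac{\kappa(N+1)}{n_2}\le4\kappa.$$

Thus $f'(y)=1+\sigma$ for $y\ge L+\kappa$, and $T$ is the first $k$ with $|y_k|<h$.

*Step 1: The initial phase spreads the state over an area.* Consider a reference run with constant gradient $1+\sigma$:

$$\bar v_k=-(1+\sigma)w_k,\qquad\bar u_k=u_0-(1+\sigma)\Lambda_k,\qquad\bar y_k=\bar u_k+1+\sigma.$$

It does not depend on $L$. The points $\bar y_k$ decrease from $\bar y_1=u_0$. Let $n$ be the last index with $\bar y_n>L$. Since $Q/8\le u_0-L\le Q/2$, Lemma 1 gives

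$$c\sqrt Q\le n\le C\sqrt Q.\tag{18}$$

Let $\mathcal B$ be the event $\bar y_n<L+\kappa$. Given $(u_0,\sigma)$, it requires $L$ to lie in one of $C\sqrt Q$ intervals of length $\kappa$. As $L$ is uniform on an interval of length $Q/8$,

$$\Pr(\mathcal B)\le CQ^{-1/2}.\tag{19}$$

Outside $\mathcal B$, the actual run agrees with the reference run through round $n$. In that case $T>n$ and $y_{n+1}=\bar y_{n+1}\le L$.

Fix an integer $n_0$ in the range (18). Given $(u_0,\sigma)$, the event $n=n_0$ has probability at most

$$8(\bar y_{n_0}-\bar y_{n_0+1})/Q\le CQ^{-1/2}.$$

The pair $(u_0,\sigma)$ has density $32/Q$. The map $(u_0,\sigma)\mapsto(\bar u_{n_0},\bar v_{n_0})$ is affine, with absolute determinant $w_{n_0}\ge c\sqrt Q$. Hence, for every Borel set $\mathcal S\subset\mathbb R^2$,

$$\Pr\big(\mathcal B^c,\ n=n_0,\ (u_{n_0},v_{n_0})\in\mathcal S\big)\le CQ^{-2}\operatorname{area}(\mathcal S).\tag{20}$$

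*Step 2: The second group never responds again.* Work outside $\mathcal B$. We show that $y_k\le L$ for all $k>n$.

Let $j>n$ be the first index with $y_j<h$. For $k<j$, we have $1\le m_k\le5/4$. By (7),

$$w_k\le-v_k\le\tfrac54w_k,\qquad y_{k+1}-y_k=\theta_kv_k-m_k<0.$$

So $y_k\le L$ for $n<k\le j$.

By (8), $u_{j-1}\ge0$, and therefore $\Lambda_{j-1}\le u_0\le Q$. Since $j-1\ge c\sqrt Q$ and $\alpha\ge3$, Lemma 1 gives, uniformly in the parameters (14),

$$w_{j-1}^2=(1+o(1))\frac{2\Lambda_{j-1}}{\alpha+1}\le(1+o(1))\frac Q2.$$

As $|m_j|\le1$, we have $|v_j|\le\frac54w_{j-1}+1$. Moreover, $-|v_j|\le u_j\le h+1$, so (8) gives $F_j\le|u_j|=O(\sqrt Q)$. It follows that

$$E_j\le\big(\tfrac{25}{64}+o(1)\big)Q\le0.4\,Q.$$

If $y_k>L$ for some $k>j$, then

$$E_k\ge F_k\ge L-h-\tfrac12(5/4)^2>0.4\,Q,$$

because $L\ge Q/2$. This contradicts (11).

*Step 3: Area contracts at an exact rate.* By Step 2, outside $\mathcal B$ and for $n\le k\le T-2$, we have $(u_{k+1},v_{k+1})=\Phi_k(u_k,v_k)$, where

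$$\Phi_k(u,v)=(y-\operatorname{sgn}y,\ \theta_kv-\operatorname{sgn}y),\qquad y=u+\theta_kv.$$

The domain of $\Phi_k$ is $\{|y|\ge h\}$. On this domain the map is injective. Indeed, $h\ge2$, so the first output coordinate determines the sign of $y$, and then $y$ itself. The second output coordinate determines $v$, because $\theta_k>0$.

On each half of its domain, $\Phi_k$ is affine with determinant $\theta_k$. It therefore multiplies area by exactly $\theta_k$. The preimage of a set $\mathcal S$ under $\Phi_{k-1}\circ\dots\circ\Phi_{n_0}$ thus has area at most

$$\frac{\operatorname{area}(\mathcal S)}{P_{n_0,k}}\le C\big(k/\sqrt Q\big)^\alpha\operatorname{area}(\mathcal S),\tag{21}$$

by Lemma 1 and (18). These maps do not depend on the random parameters.

*Step 4: Few states stop in each round.* If $T=k+1$, then Lemma 4 places $(u_k,v_k)$ in the deterministic set

$$\mathcal S_k=\Big\{(u,v):\ |u+\theta_kv|<h,\ \ |v|\le C\sqrt Q\big(\sqrt Q/k\big)^{\alpha/3}\Big\}.$$

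Its area is at most $C\sqrt Q(\sqrt Q/k)^{\alpha/3}$. Apply (20) to the preimage in (21), and sum over the at most $C\sqrt Q$ values of $n_0\le k$:

$$\begin{aligned}\Pr(\mathcal B^c,\ T=k+1)&\le C\sqrt Q\cdot Q^{-2}\cdot\big(k/\sqrt Q\big)^{\alpha}\cdot\sqrt Q\big(\sqrt Q/k\big)^{\alpha/3}\\&=CQ^{-1-\omega/2}k^{\omega}.\end{aligned}$$

Since $\chi(1+\omega)=1+\omega/2$, the sum over $1\le k<\tau Q^\chi$ is at most $C\tau^{1+\omega}$. Adding (19) proves (15).

## APPENDIX E: PROOF OF THEOREM 3

We use the classical device of revealing one new coordinate per step [17], together with one shared coordinate. Let $e_0,\dots,e_K$ be an orthonormal basis. For a constant $B$ chosen below, prescribe

$$m_k=e_k+\xi_ke_0,\qquad\xi_k=B/\sqrt k,\qquad1\le k\le K.$$

Define $v_k$ by (7), and let $u_0=0$ and $u_k=u_{k-1}+v_k$.

Put $S_l=\sum_{j\le l}P_{j,l}\xi_j$. Then $S_l\ge\xi_lw_l\ge cB\sqrt l$. For $i<l$, Lemma 1 gives

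$$1-P_{i,l}\le\sum_{j=i}^{l-1}(1-\theta_j)\le C\ln(l/i),$$

while

$$(\xi_i-\xi_l)S_l\ge cB^2\big(\sqrt{l/i}-1\big)\ge\tfrac12cB^2\ln(l/i).$$

Choose $B$ large enough that the second lower bound dominates the first upper bound. Then

$$\langle m_l-m_i,v_l\rangle=P_{i,l}-1+(\xi_i-\xi_l)S_l\ge0\qquad(i<l),\tag{22}$$

$$\langle m_i-m_l,v_l\rangle=1+(\xi_l-\xi_i)S_l\ge0\qquad(i>l).\tag{23}$$

Set $\varphi_K=0$ and $\varphi_{l-1}=\varphi_l-\langle m_l,v_l\rangle$. These numbers are nonnegative, because $-\langle m_l,v_l\rangle=1+\xi_lS_l$. Define the affine functions

$$A_i(u)=\varphi_i+\langle m_i,u-u_i\rangle,\qquad1\le i\le K.$$

For $k>i$, the difference $\varphi_k-A_i(u_k)$ is the sum of (22) over $i<l\le k$. For $k<i$, it is the sum of (23) over $k<l<i$. It is nonnegative in both cases.

Hence the convex function $\varphi=\max\{0,A_1,\dots,A_K\}$ satisfies $\varphi(u_k)=\varphi_k$ and $m_k\in\partial\varphi(u_k)$ for $1\le k\le K$. It is minimized at $u_K$.

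Let $f(y)=\min_u\{\varphi(u)+\frac12\|u-y\|^2\}$ be its Moreau envelope. This function is convex, has a 1-Lipschitz gradient, and has the same minimizers as $\varphi$. It also satisfies $\nabla f(u+m)=m$ whenever $m\in\partial\varphi(u)$ [18].

By induction, the run of (6) on $f$ from $u_0$ has $y_k=u_k+m_k$ and the prescribed gradients. All of them have norm at least one. Finally, $\|v_l\|\le(1+2B)\sqrt l$, so $\|u_K-u_0\|\le(1+2B)K^{3/2}$.

## REFERENCES

[1] S. Sun, M. Dong, and B. Liang, "Real-time power balancing in electric grids with distributed storage," *IEEE J. Sel. Topics Signal Process.*, vol. 8, 2014.

[2] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

[3] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Math. Dokl.*, vol. 27, 1983.

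[4] D. Kim and J. A. Fessler, "Generalizing the optimized gradient method for smooth convex minimization," *SIAM J. Optim.*, vol. 28, 2018.

[5] Y. Du, "When a relaxed PEP is exact: The sharp queried-gradient rate of Nesterov's fast gradient method," arXiv:2608.26719, 2026.

[6] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[7] B. Shi, S. S. Du, M. I. Jordan, and W. J. Su, "Understanding the acceleration phenomenon via high-resolution differential equations," *Math. Program.*, vol. 195, 2022.

[8] P. Vernimmen and F. Glineur, "Can acceleration in gradient-norm minimization be anytime? Sharp last-iterate limits in smooth convex optimization," arXiv:2609.05710, 2026.

[9] D. Kim and J. A. Fessler, "Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions," *J. Optim. Theory Appl.*, vol. 188, 2021.

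[10] J. Lee, C. Park, and E. K. Ryu, "A geometric structure of acceleration and its role in making gradients small fast," in *Proc. NeurIPS*, 2021.

[11] W. Su, S. Boyd, and E. J. Candès, "A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights," *J. Mach. Learn. Res.*, vol. 17, 2016.

[12] V. Apidopoulos, J.-F. Aujol, and C. Dossal, "The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case $b\le3$," *SIAM J. Optim.*, vol. 28, 2018.

[13] J.-F. Aujol, C. Dossal, and A. Rondepierre, "FISTA is an automatic geometrically optimized algorithm for strongly convex functions," *Math. Program.*, vol. 204, 2024.

[14] A. Chambolle and C. Dossal, "On the convergence of the iterates of the 'fast iterative shrinkage/thresholding algorithm'," *J. Optim. Theory Appl.*, vol. 166, 2015.

[15] O. Güler, "New proximal point algorithms for convex minimization," *SIAM J. Optim.*, vol. 2, 1992.

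[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
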